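# Concave Estimation of Convex Nonlinear Integrate-and-Fire Models from Spike Times and a Weak Noise Probe

Claude

*Autonomous unpublished manuscript*

We study how to estimate the input weights of a nonlinear integrate-and-fire neuron, driven by white noise, when its voltage is hidden. We assume that the data come from the model, that the intrinsic parameters are known or few enough to be searched, and that the subthreshold drift is convex. This class contains the quadratic and exponential models, and a conductance-based model with a single reversal potential. We prove that if any positive fraction of the noise is observed, as when a weak known noise is injected, then the weights can be estimated by maximizing a function that is concave for all data. For arbitrary bounded stimuli, a simple online rule learns the interspike interval distribution on a fixed window from polynomially many observed and simulated intervals. Such a guarantee is impossible without the observed noise: for every smooth non-affine drift, no polynomial-time algorithm returns weights that predict accurately under all stimulus distributions, unless NP ⊆ P/poly.

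## 1 Introduction

An encoding model is useful to the extent that it resembles a neuron and can be fit to recordings. Paninski, Pillow and Simoncelli (2004) met both demands with a linear filter followed by a noisy leaky integrate-and-fire mechanism. For a given leak, the pairs of input and noise that produce a given spike train form a convex set. The log likelihood is therefore concave in the input weights, although the voltage is never seen.

That argument needs linear subthreshold dynamics. Its authors left open whether a comparable guarantee exists for nonlinear dynamics, for synaptic conductances, or for spike-dependent conductances. The question matters because measured current-voltage curves of cortical cells are nonlinear, and are well described by the exponential integrate-and-fire model (Fourcaud-Trocmé et al., 2003; Badel et al., 2008). Richer models have since been fit to extracellular data by numerical search (Dong et al., 2011; Doose et al., 2016; Ladenbauer et al., 2019; Lotlikar et al., 2026). We know of no global guarantee for noisy nonlinear dynamics under general stimuli.

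We first observe that a convex drift, although it destroys the convexity of the event "a spike occurs at time $t$," preserves the convexity of the event "no spike has occurred by time $t$." Silence alone cannot be used to fit a model, since it is best explained by a cell that never fires. What is missing is a linear term that balances the log probability of silence at the true parameters. This term can be measured without knowing those parameters, by correlating the cell's silences with an arbitrarily weak known noise input, which we call the probe.

Our main result is the estimator that follows. Its objective is concave for all data (Theorem 2), and an online version has a polynomial finite-sample guarantee for every bounded stimulus (Theorem 3). We also prove that, without the probe, the same learning task is intractable for every smooth non-affine drift, unless NP ⊆ P/poly (Theorem 4). Thus the tractability of the linear model does not extend, under arbitrary stimuli, to any smooth nonlinearity, but a small change in the experiment restores concavity for all convex ones.

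## 2 The Model

Measure time from the last reset, and measure voltage in units that give the noise unit intensity. The voltage obeys

$$dV=\big(f(V)+I(t)\big)\,dt+dW,\qquad V(0)=v_r, \tag{1}$$

and the cell fires at the first time $\tau$ at which $V=v_{th}>v_r$. Here $W$ is a standard Brownian motion. Throughout, $f$ is locally Lipschitz and satisfies $f(v)\ge -C(1+|v|)$ below threshold, which excludes explosion. Statements that $f$ is convex, affine or smooth ($C^\infty$) refer to $(-\infty,v_{th}]$.

The input is $I(t)=\theta\cdot X(t)$, with unknown weights $\theta\in\mathbb R^d$. The observed features $X(t)$ may include lagged stimulus values, nonlinear functions of the stimulus, a constant, and filtered copies of earlier spikes. Thus $\theta$ contains the receptive field, the bias and the post-spike current. We call $f,v_r,v_{th}$ the intrinsic parameters, and treat them as known until section 6.2.

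The drift is convex in the following cases.

- The leaky model, $f(v)=-gv$.
- The quadratic model, $f(v)=\alpha v^2$ with $\alpha>0$ (Brunel and Latham, 2003).
- The exponential model, $f(v)=-gv+\alpha e^{\beta v}$ with $\alpha>0$.
- A conductance-based model with multiplicative noise (cf. D'Onofrio et al., 2018).

In the last case, let $U>0$ be the voltage relative to a reversal potential lying below the reset. Suppose that $dU=(I_0-g(t)U)\,dt+\sigma U\circ dW$, with $I_0\ge0$. Then $V=\sigma^{-1}\log U$ satisfies (1), with $f(v)=I_0e^{-\sigma v}/\sigma$ and $I=-g/\sigma$. The weights now describe leak, synaptic and spike-triggered *conductances* that share this reversal potential.

We suppose that part of the noise is observed:

$$W=\rho B+\sqrt{1-\rho^2}\,B'.$$

The Brownian motions $B$ and $B'$ are independent. The probe $B$ and its strength $\rho$ are known, while $B'$ and $V$ are hidden. The usual extracellular experiment has $\rho=0$. Juxtacellular noise stimulation (Doose et al., 2016) is an example of an experiment in which known noise is delivered and only spikes are read out. In the conductance-based model the probe is a conductance.

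Fix a window $T>0$. The data consist of $n$ intervals generated with weights $\theta^*$. On interval $i$ we observe $\tau_i\wedge T$, together with $X_i$ and $B_i$ up to that time. The path $X_i$ is defined on all of $[0,T]$ by computing the features as though the cell stayed silent. We make two assumptions:

- $|X_i(t)|\le b$ in Euclidean norm.
- Given $X_i$ and the history before interval $i$, the pair $(W_i,B_i)$ has the law described above.

For an external stimulus, the second assumption follows from the strong Markov property. The features need not be Gaussian, stationary, or independent across intervals. When we need the triples $(X_i,W_i,B_i)$ to be i.i.d., we speak of *independent trials*.

## 3 The Estimation Problem

For a bounded input $I$ on $[0,T]$, define the probability of silence

$$S_t(I)=P(\tau>t).$$

Write $\partial_J$ for the derivative with respect to the input in direction $J$, and $\Phi$ for the standard normal distribution function.

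**Theorem 1.** *Let $f$ be convex and $0<t\le T$. Then $0<S_t<1$, and both $\Phi^{-1}(S_t(I))$ and $\log S_t(I)$ are concave in $I$. We have $\partial_J^2\log S_t<0$ unless $J=0$ almost everywhere on $[0,t]$. For all $I$ and $I^*$,*

$$D_t(I,I^*)\equiv\log S_t(I^*)+\partial_{I-I^*}\log S_t(I^*)-\log S_t(I)\ \ge\ \big(S_t(I)-S_t(I^*)\big)^2. \tag{2}$$

*Conversely, if $f$ is smooth and $\log S_T$ is concave, then $f$ is convex.*

The proof (appendices A and C) uses Ehrhard's inequality, a strengthening of the log-concavity used for the linear model. The extra strength gives (2): whenever two inputs predict different probabilities of silence, $\log S_t$ must curve between them.

Inequality (2) suggests minimizing $D_t(\theta\cdot X,\theta^*\cdot X)$ over $\theta$. This appears to require the gradient of $S_t$ at the unknown true input, and the probe supplies that gradient. With $\|J\|_t^2=\int_0^tJ^2$, the Cameron-Martin formula gives, for any $f$,

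$$S_t(I+sJ)=E_I\Big[1_{\{\tau>t\}}\exp\Big(s\int_0^tJ\,dW-\tfrac12s^2\|J\|_t^2\Big)\Big]. \tag{3}$$

Differentiating, and using the independence of $B-\rho W$ and $W$, we obtain

$$\partial_JS_t(I)=E_I\Big[1_{\{\tau>t\}}\int_0^tJ\,dW\Big]=\frac1\rho\,E_I\Big[1_{\{\tau>t\}}\int_0^tJ\,dB\Big]. \tag{4}$$

The last expectation involves only observed quantities. We therefore define

$$L(\theta)=\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta)=\int_0^{\tau_i\wedge T}\Big(\log S_t(\theta\cdot X_i)-\frac1\rho\,\theta\cdot\int_0^tX_i\,dB_i\Big)dt. \tag{5}$$

The first term penalizes a model that would have fired while the cell was silent. The second rewards excitation at those times when a negative probe fluctuation helped to keep the cell silent. For a given feature path, abbreviate $S_t^\theta=S_t(\theta\cdot X)$ and $S_t^*=S_t(\theta^*\cdot X)$.

**Theorem 2.** *Let $f$ be convex and $\rho>0$.*

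*(a) The function $L$ is concave on $\mathbb R^d$, whatever the data.*

*(b) For every $\theta$,*

$$E\big[\ell_i(\theta^*)-\ell_i(\theta)\mid X_i\big]\ \ge\ \int_0^TS_t^*\,(S_t^\theta-S_t^*)^2\,dt.$$

*(c) For independent trials with $E\int_0^TXX^{\mathsf T}dt$ nonsingular, $\theta^*$ is the unique maximizer of $E\ell_i$. If $\hat\theta$ maximizes $L$, then $\sqrt n(\hat\theta-\theta^*)$ converges to a centered normal law.*

The proof is in appendix B. No small-signal approximation is involved: a weak probe increases the variance of the objective but leaves its mean unchanged. The rank condition in (c) is necessary for identifiability, since otherwise two weight vectors produce the same input.

## 4 Computational methods

The function (5) can be evaluated by solving the Fokker-Planck equation for $S_t$ and then maximized by ascent. Far from the optimum, however, $S_t$ may be exponentially small, which makes its logarithm awkward to compute. The following rule avoids computing any probabilities.

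Let $\Theta$ be a known compact convex set of diameter $R$ that contains $\theta^*$. Choose any $\theta_1\in\Theta$, and set $\gamma=\rho R/(bT^{3/2}\sqrt n)$. For $i=1,\dots,n$:

1. Simulate (1) once, with input $\theta_i\cdot X_i$ and fresh noise $W_i'$. Let $\tau_i'$ be the simulated spike time.
2. Until either the cell or the simulation fires, accumulate
$$G_i=\int_0^{\tau_i\wedge\tau_i'\wedge T}\Big(\int_0^tX_i\,\big(\rho^{-1}dB_i-dW_i'\big)\Big)dt.$$
3. Let $\theta_{i+1}$ be the Euclidean projection of $\theta_i-\gamma G_i$ onto $\Theta$.

We measure prediction error by the Kolmogorov distance between the predicted and true interval distributions on the window,

$$\Delta(\theta,X)=\sup_{t\le T}|S_t^\theta-S_t^*|.$$

**Theorem 3.** *Let $f$ be convex and $\rho>0$. For any sequence of features satisfying the assumptions of section 2,*

$$\frac1n\sum_{i=1}^nE\int_0^TS_t^{\theta_i}S_t^*\,(S_t^{\theta_i}-S_t^*)^2\,dt\ \le\ \frac{RbT^{3/2}}{2\rho\sqrt n}, \tag{6}$$

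*where the $i$th term is evaluated on $X_i$. Moreover, for a universal constant $C$,*

$$\frac1n\sum_{i=1}^nE\,\Delta(\theta_i,X_i)\ \le\ C\left(\frac{A^2RbT^{3/2}}{\rho\sqrt n}\right)^{1/8}, \tag{7}$$

*where*

$$A=\max_{[v_r,v_{th}]}|f|+b\max_{\theta\in\Theta}|\theta|+\frac1{v_{th}-v_r}.$$

The proof is in appendix B. For independent trials, (7) also bounds the expected error of a randomly chosen iterate on a fresh stimulus.

Neither bound depends on the dimension $d$, except through $R$ and $b$, or on the conditioning of the stimulus. The first does not depend on $f$. If the physical noise level is $\sigma$, converting to the units of (1) multiplies $R$ and the drift terms in $A$ by $1/\sigma$. The number of intervals needed therefore grows only polynomially as the cell becomes more reliable.

Exact simulation is not essential. Suppose the features are piecewise constant and $f$ is Lipschitz and bounded below on $(-\infty,v_{th}]$, as in the leaky and exponential models. The continuous Euler interpolation with step $h$ solves (1) with noise $W'+\int e$, where $e$ is the drift error and $E\int e^2=O(h)$. By Girsanov's theorem and Pinsker's inequality, this noise is within $O(h^{1/2})$ of Brownian motion in total variation. By Cauchy-Schwarz, the mean of $G_i$ then changes by $O(h^{1/4})$. The constants are polynomial in the model bounds, and crossings within a step can be sampled with the Brownian bridge formula. The rule thus runs in polynomial time when $f$ and the projection can be evaluated efficiently.

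## 5 Estimation without a probe

One might hope that some other objective would give the guarantee (7) from spike times alone. To rule this out, consider the following *learning task of size $N$*.

The weights lie in $\Theta_N=\{1\}\times[-1,1]^N$. The data are independent trials, with features drawn from an arbitrary distribution on piecewise constant paths having at most $N$ pieces and $|X(t)|\le N^2$. The learner may be randomized, and reads real numbers digit by digit. It must return $\hat\theta\in\Theta_N$ with

$$E\,\Delta(\hat\theta,X)\le N^{-3},$$

where $X$ is a fresh feature path.

For convex $f$, Theorem 3 solves this task in polynomially many steps, even if $\rho$ shrinks like a power of $1/N$.

**Theorem 4.** *Fix $T$, $v_r$, $v_{th}$ and any smooth non-affine $f$, and let $\rho=0$. Unless* NP ⊆ P/poly, *no algorithm solves the learning task in time polynomial in $N$.*

The theorem applies although the model is correct, its intrinsic parameters are known, and the noise level is fixed. The nonlinearity may be arbitrarily weak.

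The proof (appendix C) uses brief current pulses of zero net charge, whose leading effect on later firing reflects the curvature of $f$. The Borsuk-Ulam theorem supplies a waveform for which the weights $+1$ and $-1$ give almost indistinguishable spike times, while intermediate weights give detectably different ones. Such pulses force the weights to be nearly binary without revealing their signs. Constant currents then impose a satisfiability problem on those signs.

## 6 Extensions

### 6.1 Recurrent networks

Suppose that cells interact through their recorded spikes, and that each has its own independent noise and probe. For a given cell, let $X_i$ include the filtered spike trains that the other cells would produce if this cell stayed silent. This path depends on the past and on the other cells' noise, so the independence assumption of section 2 holds. It agrees with the recorded features until $\tau_i$, and neither (5) nor the online rule uses it afterwards. For bounded features, Theorems 2(a,b) and 3 therefore apply to the coupling weights of a fully recorded recurrent network, one cell at a time.

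### 6.2 Unknown intrinsic parameters

Consider independent trials and a list of $m$ candidates for $(f,v_r,v_{th},\rho)$. Suppose that one candidate has probabilities of silence within $\epsilon\le1/4$ of $S_t(\theta\cdot X)$, uniformly in $t$, $X$ and $\theta\in\Theta$. Suppose also that its probe strength $\tilde\rho$ satisfies $|\rho/\tilde\rho-1|\le\sqrt\epsilon$.

By (3), both models have $|\partial_JS_t|\le\|J\|_t$ and $|\partial_J^2S_t|\le\|J\|_t^2$. Take $J=(\theta-\theta^*)\cdot X$. A finite difference of step $\sqrt\epsilon$ from $\theta$ toward $\theta^*$ shows that the two models' derivatives in this direction differ by at most $\sqrt\epsilon\,(2+\|J\|_t^2)$. Substituting in (9) below, we find that the iterates obtained with this candidate satisfy (6), up to a constant factor and an added term $CT(1+R^2b^2T)\sqrt\epsilon$.

Now run the rule for every candidate. Score each resulting prediction $\tilde S$ on $n$ held-out trials by

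$$\int_0^T\big(1_{\{\tau>t\}}-\tilde S_t\big)^2dt.$$

Two simulations per trial give an unbiased estimate of this score. Its mean is a constant plus $E\int(\tilde S_t-S_t^*)^2dt$, which is at most $TE\Delta^2$ and controls $E\Delta^8$ through (11) below. By Hoeffding's inequality, choosing the best score costs $O(T\sqrt{\log(mn)/n})$.

If $S_t$ depends Hölder-continuously on $p$ intrinsic parameters in a bounded set, a grid with $m=\epsilon^{-O(p)}$ is enough. The search is exponential in these few parameters only, and not in the number of weights.

### 6.3 Rich stimuli in place of a probe

Theorem 1 also gives a concave estimator when $\rho=0$, if we give up uniform bounds. Enumerate the classes of feature paths

$$\mathcal X_j=\{X:\ u_j\cdot X(s)\ge c_j\text{ for all }s\le t_j\},$$

where $u_j\in\mathbb Q^d$, and $c_j>0$ and $t_j\in(0,T]$ are rational. The residual

$$r_j(\theta)=\frac1n\sum_i1_{\{X_i\in\mathcal X_j\}}\left(\frac{1_{\{\tau_i>t_j\}}}{S_{t_j}(\theta\cdot X_i)}-1\right)$$

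is convex by Theorem 1. It tends to be positive when the model overpredicts firing on $\mathcal X_j$. In the spirit of anchored regression (Bahmani and Romberg, 2019), we seek the most excitable model that does not overpredict, by maximizing the concave function

$$Q(\theta)=\theta\cdot\frac1n\sum_iX_i(0)-\lambda\max\{0,r_1(\theta),\dots,r_m(\theta)\}.$$

**Proposition 5.** *Let $f$ be convex. Assume independent trials, with $X$ right-continuous at $0$ and $E[X(0)X(0)^{\mathsf T}]$ nonsingular. For all sufficiently large fixed $m$ and $\lambda$, the maximizers of $Q$ lie within $O_P(n^{-1/2})$ of $\theta^*$.*

The proof is in appendix D. It gives no bound on $m$, $\lambda$ or the constant in the rate, so there is no conflict with Theorem 4.

## 7 Discussion

For convex nonlinear integrate-and-fire cells, the probability of silence can take over the role that the likelihood plays in the linear model. With a probe, it yields a concave objective and a polynomial learning guarantee. Convexity is the exact range of this construction among smooth drifts, by the converse in Theorem 1.

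Several ingredients have precedents. The starting point, that hidden Gaussian noise can be integrated over a convex set of paths, is due to Paninski et al. (2004). Fotakis et al. (2021) use the same principle for coarsely observed Gaussian data. In both works every possible observation corresponds to a convex set, whereas here only silence does. Convexity or concavity of the drift is known to give log-concavity, in the initial state, of certain diffusion functionals (Ekström and Tysk, 2008; Conlon and Guha, 2009). Theorem 1 is a relative of those results for the entire input path, with the added curvature bound (2).

Measuring a gradient by correlation with injected noise is the idea behind perturbation learning (Fiete and Seung, 2006), and the probe resembles the special regressor of econometrics (Lewbel, 2000). A convex function minus an estimated linear term is the form of the matching loss (Auer et al., 1996). Bahmani and Romberg (2019) note that gradients at the true parameter would supply the anchor for their convex program, but are generally unavailable. Here (4) makes them available. An earlier hardness result for a spiking neuron concerns the consistency problem with adjustable delays (Šíma and Sgall, 2005). Theorem 4 instead uses only weights, and data generated by the model itself.

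The results have limits. The probe must enter the voltage equation directly, and not through an unknown filter. Subthreshold adaptation and unknown conductances with different reversal potentials are not covered. The exponent in (7) is unlikely to be sharp, and we have not tested the estimator numerically. Finally, Theorem 4 concerns worst-case stimuli and learners that must return weights. It does not say that likelihood ascent fails on typical data.

## Appendix A: Proof of Theorem 1

We prove the direct statements here. The converse is proved in appendix C. We use the following result (Ehrhard, 1983; Bogachev, 1998, section 4.2).

**Theorem (Ehrhard's inequality).** *Let $\mu$ be a centered Gaussian measure on a separable Banach space, let $C$ and $C'$ be open convex sets, and let $0<\lambda<1$. Then*

$$\Phi^{-1}\big(\mu(\lambda C+(1-\lambda)C')\big)\ge\lambda\,\Phi^{-1}(\mu(C))+(1-\lambda)\,\Phi^{-1}(\mu(C')).$$

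**The silent set is convex.** For a continuous path $w$ with $w(0)=0$, let $V[w]$ solve

$$V(s)=v_r+\int_0^sf(V)+w(s).$$

Let $C_t$ be the set of $w$ for which $V[w]<v_{th}$ on $[0,t]$. It is open by continuous dependence on $w$. It is nonempty, since it contains $w(s)=-f(v_r)s$.

Take $w_1,w_2\in C_t$, with solutions $V_1,V_2$. Put $V=V[\lambda w_1+(1-\lambda)w_2]$ and $U=\lambda V_1+(1-\lambda)V_2$. The driving paths cancel in $V-U$, which is therefore differentiable and starts at zero. Until $V$ reaches threshold,

$$(V-U)'=f(V)-\lambda f(V_1)-(1-\lambda)f(V_2)\le f(V)-f(U)\le\kappa|V-U|,$$

where $\kappa$ is a local Lipschitz constant. Gronwall's inequality gives $V\le U<v_{th}$ on $[0,t]$. Hence $C_t$ is convex.

We have $S_t(I)=\mu(C_t-\int_0^\cdot I)$, where $\mu$ is Wiener measure. This is positive because $\mu$ has full support. For an upper bound, choose a supporting line $f(v)\ge\alpha-\beta v$, and let $Y$ solve (1) with this line in place of $f$. The same comparison gives $V\ge Y$ until $\tau$, so

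$$S_t(I)\le P\big(Y(r)<v_{th}\big)<1\qquad(0<r\le t). \tag{8}$$

Ehrhard's inequality, applied to translates of $C_t$, now shows that $u(I)=-\Phi^{-1}(S_t(I))$ is finite and convex. By (3), it is smooth along lines.

**The curvature bound.** Write $-\log S_t=\psi(u)$, where $\psi(x)=-\log\Phi(-x)$. Let $\varphi=\Phi'$, and let $Z$ be standard normal. Then

$$\psi'(x)=\frac{\varphi(x)}{\Phi(-x)}>0,\qquad\psi''(x)=\psi'(x)\,E[Z-x\mid Z>x].$$

A nonnegative random variable with density at most $M$ has mean at least $1/(2M)$. Taking $M=\varphi(0)/\Phi(-x)$ gives

$$\psi''(x)\ge\frac{\varphi(x)}{2\varphi(0)}.$$

Thus $\psi$ is increasing and convex, and $\log S_t$ is concave.

Put $x=u(I)$ and $x^*=u(I^*)$. Convexity of $u$ gives $\partial_{I-I^*}u(I^*)\le x-x^*$. Therefore

$$D_t(I,I^*)\ge\psi(x)-\psi(x^*)-\psi'(x^*)(x-x^*)=\int|x-s|\,\psi''(s)\,ds,$$

where the integral is over the interval between $x^*$ and $x$. Since $|x-s|\ge|\Phi(x)-\Phi(s)|/\varphi(0)$, the right side is at least

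$$\frac{(\Phi(x)-\Phi(x^*))^2}{4\varphi(0)^2}=\frac\pi2\,\big(S_t(I)-S_t(I^*)\big)^2.$$

This proves (2).

**Strictness.** Normalize $\|J\|_t=1$ and now let $Z=\int_0^tJ\,dW$. By (3),

$$\partial_J^2\log S_t(I)=\operatorname{Var}(Z\mid\tau>t)-1.$$

The function $q(z)=P(\tau>t\mid Z=z)$ is the Gaussian measure of a convex set translated linearly in $z$, so it is log-concave. Given silence, $Z$ has density proportional to $q\varphi$. By the contraction theorem (Caffarelli, 2000), any such law is the image of the standard normal under a nondecreasing 1-Lipschitz map $H$. Its variance is $\frac12E(H(Z_1)-H(Z_2))^2$, with $Z_1,Z_2$ independent standard normals. This is less than one unless $H$ is a translation.

If $H$ is a translation, then $q$ is exponential on all of $\mathbb R$, and being bounded it is constant. By (3), $S_t(I+sJ)$ is then a positive constant in $s$. But $\int_0^re^{-\beta(r-r')}J(r')\,dr'\ne0$ for some $r\le t$. The mean of $Y(r)$ therefore tends to $+\infty$ as $s$ tends to one of $\pm\infty$, while its variance is fixed. By (8), $S_t(I+sJ)\to0$, a contradiction. □

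## Appendix B: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Part (a) follows from Theorem 1, since the probe term in (5) is linear in $\theta$.

For (b), put $I=\theta\cdot X_i$ and $I^*=\theta^*\cdot X_i$. By Fubini's theorem and (4),

$$E[\ell_i(\theta)\mid X_i]=\int_0^T\big(S_t^*\log S_t(I)-\partial_IS_t(I^*)\big)\,dt.$$

Subtracting this from its value at $\theta^*$ gives $\int_0^TS_t^*D_t(I,I^*)\,dt$. Now apply (2).

For (c), we use the following result (Niemiro, 1992). Consider an i.i.d. convex loss whose mean is finite, has a unique minimizer, and is twice differentiable there with positive definite Hessian. If the gradient of the loss is square integrable near that point, then empirical minimizers are asymptotically normal about it at rate $\sqrt n$.

Let $\Lambda_t=-\log S_t$. By (3) and Theorem 1, $0\le\partial_J^2\Lambda_t\le\|J\|_t^2$. Since $\Lambda_t\ge0$, it follows that $|\partial_J\Lambda_t|^2\le2\|J\|_t^2\Lambda_t$. Also $\Lambda_t(0)\le\Lambda_T(0)<\infty$. Hence $\Lambda_t(\theta\cdot X)$ and its first two derivatives in $\theta$ are bounded, uniformly in $t$, $X$ and bounded $\theta$. The probe term has finite variance. This gives the required integrability and differentiability.

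In a direction $\delta\ne0$, the second derivative of $-E\ell_i$ is

$$E\int_0^TS_t^*\,\partial^2_{\delta\cdot X}\Lambda_t(\theta\cdot X)\,dt.$$

It is positive by the rank condition and the strictness in Theorem 1. Together with (b), this shows that $\theta^*$ is the unique minimizer and that the Hessian there is positive definite. □

*Proof of (6).* Condition on the history, including $\theta_i$, and on $X_i$. Put $I=\theta_i\cdot X_i$, $I^*=\theta^*\cdot X_i$ and $J=I-I^*$. The real and simulated intervals are conditionally independent. Applying (4) to each gives

$$\begin{aligned}E\big[G_i\cdot(\theta_i-\theta^*)\big]&=\int_0^T\big(S_t(I)\,\partial_JS_t(I^*)-S_t(I^*)\,\partial_JS_t(I)\big)\,dt\\&=\int_0^TS_t(I)S_t(I^*)\big(D_t(I,I^*)+D_t(I^*,I)\big)\,dt\\&\ge2\int_0^TS_t(I)S_t(I^*)\big(S_t(I)-S_t(I^*)\big)^2dt.\end{aligned} \tag{9}$$

By Cauchy-Schwarz and the Itô isometry,

$$E|G_i|^2\le T\int_0^T(\rho^{-2}+1)\,b^2t\,dt\le\Gamma^2,\qquad\Gamma=bT^{3/2}/\rho.$$

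We finish with the usual stochastic approximation argument (Nemirovski et al., 2009). Projection onto $\Theta$ does not increase the distance to $\theta^*$, so

$$|\theta_{i+1}-\theta^*|^2\le|\theta_i-\theta^*|^2-2\gamma\,G_i\cdot(\theta_i-\theta^*)+\gamma^2|G_i|^2.$$

Taking expectations and summing,

$$\frac1n\sum_iE\big[G_i\cdot(\theta_i-\theta^*)\big]\le\frac{R^2}{2\gamma n}+\frac{\gamma\Gamma^2}2=\frac{R\Gamma}{\sqrt n}.$$

With (9), this proves (6). □

*Proof of (7).* We first show that, for $\theta\in\Theta$ and $0\le t<t+h\le T$,

$$S_t^\theta-S_{t+h}^\theta\le C(A^2h)^{1/4}. \tag{10}$$

We may assume $A^2h\le1$. Let $a=v_{th}-v_r$ and $M=A-1/a$, so that $M$ bounds the total drift on $[v_r,v_{th}]$. Put $s=\sqrt h/A$. Then $s\ge h$ and $4Ms/a\le A^2s\le1$.

Let $t_0=\max(t-s,0)$. By Markov's inequality, the oscillation of $W$ on $[t_0,t+h]$ is less than $a/2$, except on an event of probability at most $C\sqrt s/a\le C(A^2h)^{1/4}$.

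Suppose this oscillation bound holds and $t<\tau\le t+h$. Then $V>v_r$ throughout $[t_0,\tau]$. Otherwise $V$ would rise by $a$ after its last visit to $v_r$, while the drift contributed at most $2Ms\le a/2$ and the noise less than $a/2$. Since $V(0)=v_r$, this also shows that $t_0=t-s>0$. Integrating (1) from $t-s$ to $\tau$ gives

$$\big|v_{th}-V(t-s)-(W_t-W_{t-s})\big|\le2Ms+\sup_{r\le h}|W_{t+r}-W_t|.$$

The increment $W_t-W_{t-s}$ is independent of the path before $t-s$ and of the supremum. Its density is at most $(2\pi s)^{-1/2}$. The displayed event therefore has probability at most $C(Ms+\sqrt h)/\sqrt s\le2C(A^2h)^{1/4}$. This proves (10).

Now let $e(t)=|S_t^\theta-S_t^*|$. It is continuous, vanishes at zero, and attains its maximum $\Delta$ at some time $t_1$. Suppose $\Delta>0$. Before $t_1$ there is an interval on which $e$ passes from $\Delta/4$ to $\Delta/2$ and stays between these values. By (10), its length is at least $c\Delta^4/A^2$.

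Both survival functions are nonincreasing, so on this interval the larger is at least $\Delta$. The smaller is then at least $\Delta/2$. Hence

$$\int_0^TS_t^\theta S_t^*\,(S_t^\theta-S_t^*)^2\,dt\ \ge\ c\,\Delta^8/A^2, \tag{11}$$

with $c>0$ universal. Now (7) follows from (6) and Jensen's inequality. □

## Appendix C: Brief pulses and the proof of Theorem 4

Throughout this appendix $f$ is smooth, but not necessarily convex.

**The response to a pulse.** Consider piecewise linear paths $y$ on $[0,1]$ with $y(0)=y(1)=v_r$, taking values in a fixed compact interval $[v_-,v_+]$ with $v_+<v_{th}$. For small $\eta$, let $I_y(t)=\eta^{-1}y'(t/\eta)$ on $[0,\eta]$, and $I_y=0$ afterwards.

Fix $r>0$ with $v_++r<v_{th}$. Let $\tilde f$ be a bounded Lipschitz function equal to $f$ on $[v_--r,v_++r]$, and define $Z$ on $[0,\eta]$ by

$$Z_t=W_t+\int_0^t\tilde f\big(y(s/\eta)+Z_s\big)\,ds.$$

Then $|Z_t-W_t|\le Ct$. Except on an event of probability $O(e^{-c/\eta})$, we have $|Z|<r$ throughout the pulse. In that case $V(t)=y(t/\eta)+Z_t$, no spike occurs during the pulse, and $V(\eta)=v_r+Z_\eta$.

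For measurable $g$ with values in $[0,1]$, let $u_g(t,v)$ be the mean of $g(\tau\wedge T)$ for a cell started at voltage $v$ at time $t$, with no input. It is a bounded solution of

$$\partial_tu+\tfrac12\partial_v^2u+f\,\partial_vu=0\qquad(t<T,\ v<v_{th}).$$

Interior parabolic estimates (Friedman, 1964, chapter 3) bound each of its $v$-derivatives on $[0,T/2]\times[v_r-r,v_r+r]$, uniformly in $g$. The Markov property at time $\eta$ and Taylor's theorem give, for every fixed $K$,

$$E_{I_y}\,g(\tau\wedge T)=\sum_{j=0}^K\frac{\partial_v^ju_g(\eta,v_r)}{j!}\,EZ_\eta^j+O\big(\eta^{(K+1)/2}\big), \tag{12}$$

uniformly in $g$ and $y$. The derivatives of $u_g$ do not depend on $y$.

Set $F(y)=\int_0^1f(y(s))\,ds$. The definition of $Z$ gives

$$EZ_\eta=\eta F(y)+O(\eta^{3/2}),\qquad EZ_\eta^2=\eta+O(\eta^{3/2}). \tag{13}$$

Taking $K=2$ and $g=1_{\{T\}}$ in (12), we obtain

$$S_T(I_y)=s_\eta-c_\eta\,\eta\,F(y)+O(\eta^{3/2}), \tag{14}$$

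where $s_\eta$ and $c_\eta$ do not depend on $y$. As $\eta\to0$, we have $s_\eta\to S_T(0)>0$ and $c_\eta\to c_0=-\partial_vu_g(0,v_r)$.

We claim that $c_0>0$. By pathwise comparison, $-\partial_vu_g\ge0$, and this function solves a linear parabolic equation with locally bounded coefficients. If it vanished at $(0,v_r)$, the strong maximum principle would make $u_g(0,\cdot)$ constant. That is impossible, because $u_g(0,\cdot)$ is positive and tends to zero at threshold.

**A family of pulses.** If $f$ is not affine, choose an interval $[v_0-r_0,v_0+r_0]$ strictly below threshold on which $f''$ does not vanish. Let $y_0$ move linearly from $v_r$ to $v_0$ on $[0,1/3]$, stay at $v_0$ on $[1/3,2/3]$, and return linearly to $v_r$.

Let $\chi$ be continuous, piecewise linear and supported in $[1/3,2/3]$, with $\|\chi\|_\infty=r_0$. For $|a|\le1$, define $H(a)=F(y_0+a\chi)$. Then

$$H''(a)=\int f''(v_0+a\chi)\,\chi^2. \tag{15}$$

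*Proof of the converse in Theorem 1.* If $f$ is not convex, choose the interval so that $f''<0$ there. Then $H(1)+H(-1)<2H(0)$. By (14), for small $\eta$,

$$\log S_T(I_{y_0+\chi})+\log S_T(I_{y_0-\chi})>2\log S_T(I_{y_0}).$$

Since $I_{y_0}$ is the midpoint of the other two inputs, $\log S_T$ is not concave. □

*Proof of Theorem 4.* Suppose that a learner runs in time at most $N^p$, with $p$ an integer. It then reads at most $N^p$ trials. Set $K=2p+1$ and $\eta=1/N$. Constants below may depend on $K$ and the model, but not on $N$, and $N$ is taken large.

**Step 1: a pulse that hides its sign.** Fix a $(K+1)$-dimensional space of continuous piecewise linear functions supported in $[1/3,2/3]$. Let $\Sigma$ be its sphere $\|\chi\|_\infty=r_0$. For $y=y_0+\chi$, the map

$$\chi\mapsto(EZ_\eta,\dots,EZ_\eta^K)$$

is continuous from $\Sigma$ to $\mathbb R^K$. By the Borsuk-Ulam theorem, it takes the same value at some pair $\pm\chi$. Fix this $\chi$, which may depend on $N$.

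Let $P_a$ be the law of $\tau\wedge T$ under the input $I_{y_0+a\chi}$. By (12),

$$\|P_1-P_{-1}\|_{TV}=O(N^{-p-1}). \tag{16}$$

**Step 2: the pulse detects intermediate weights.** By (13) and the equality of first moments, $H(1)-H(-1)=O(\sqrt\eta)$. By (15) and the compactness of $\Sigma$, $H''$ has constant sign and is bounded away from zero, uniformly in $N$. For $|a|\le3/4$, the value $H(a)$ therefore differs from both $H(1)$ and $H(-1)$ by at least a positive constant. By (14),

$$\big|S_T(I_{y_0+a\chi})-S_T(I_{y_0\pm\chi})\big|\ge c/N\qquad(|a|\le3/4). \tag{17}$$

For a constant input $z$, the function $S_T(z)$ is nonincreasing by comparison and analytic by (3). It is positive and tends to zero as $z\to\infty$, so it is strictly decreasing. Hence

$$|S_T(z)-S_T(-1)|\ge c\qquad(|z+1|\ge1). \tag{18}$$

**Step 3: the stimulus distribution.** Positive one-in-three satisfiability is NP-complete (Schaefer, 1978). Given a list of triples $\{j,k,l\}$, it asks for $\theta_1,\dots,\theta_N\in\{-1,1\}$ with $\theta_j+\theta_k+\theta_l=-1$ for every triple. By padding, we may assume that there are $N$ variables and $N$ triples.

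Let $e_0,\dots,e_N$ be the coordinate vectors, and draw $X$ uniformly from the following $2N$ paths.

- For each variable $j$, the path $X(t)=\eta^{-1}\big(y_0'(t/\eta)\,e_0+\chi'(t/\eta)\,e_j\big)$ for $t<\eta$, and zero afterwards.
- For each triple $\{j,k,l\}$, the constant path $X=e_j+e_k+e_l$.

These paths have a bounded number of pieces and norm $O(N)$, so they are admissible. For $\theta\in\Theta_N$, they give the inputs $I_{y_0+\theta_j\chi}$ and $\theta_j+\theta_k+\theta_l$, respectively.

Suppose the instance has a solution, and let $\theta^*\in\Theta_N$ be the corresponding weights. Given data generated by $\theta^*$, the learner's output satisfies $E_X\Delta(\hat\theta,X)<c/(2N^2)$ with probability $1-O(1/N)$, by Markov's inequality. In that event $\Delta(\hat\theta,X)<c/N$ on each of the $2N$ paths.

By (17), every $|\hat\theta_j|>3/4$. By (18), every triple sum is within $1$ of $-1$. Rounding the weights to their signs changes each such sum by less than $3/4$. The rounded sum is thus an odd integer within $7/4$ of $-1$, and so equals $-1$. The signs of $\hat\theta$ solve the instance.

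**Step 4: data without a solution in hand.** We can imitate these data without knowing $\theta^*$. For a variable path, draw the response from $P_1$. For a triple path, draw it from the law for the constant input $-1$. By (16), the joint law of $N^p$ such trials is within $O(1/N)$ in total variation of the law under $\theta^*$.

Run the learner on the imitation data, round its output, and check the resulting assignment. This finds a solution with probability at least $1/2$ when one exists. It never accepts an unsatisfiable instance.

The random inputs to this procedure are the path indices, the learner's coins, and a list of samples from each of the two response laws. Their distribution depends only on $N$, and only polynomially many digits are read. Repeat the procedure $N^2$ times. There are at most $N^{3N}$ instances, so by a union bound some fixed choice of the random inputs succeeds on every satisfiable one (the argument of Adleman, 1978). That choice, together with polynomially many digits of the pulse waveforms, is an advice string of polynomial length. Hence NP ⊆ P/poly. □

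## Appendix D: Proof of Proposition 5

The summands of $r_j(\theta^*)$ are bounded and have mean zero, so $r_j(\theta^*)=O_P(n^{-1/2})$. By the law of large numbers, $\nabla r_j(\theta^*)\to g_j$, where

$$g_j\cdot\delta=E\big[1_{\{X\in\mathcal X_j\}}\,\partial_{\delta\cdot X}\Lambda_{t_j}(\theta^*\cdot X)\big],\qquad\Lambda_t=-\log S_t.$$

Put $\bar x=EX(0)$, and let $\delta$ be a unit vector with $\bar x\cdot\delta\ge0$. By the rank condition, $\delta\cdot X(0)>0$ with positive probability. By right-continuity, there are rational $c,t>0$ such that $\delta\cdot X\ge2c$ on $[0,t]$ with positive probability. Choose a rational $u$ with $|u-\delta|\le c/(2b)$. The class $\mathcal X_j$ defined by $(u,c,t)$ has positive probability, and on it $\delta\cdot X\ge c/2$ throughout $[0,t]$.

Along such an input direction, $\Lambda_t$ is nondecreasing by comparison and strictly convex by Theorem 1. Its derivative is therefore positive, and so $g_j\cdot\delta>0$.

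It follows that the open sets

$$\Big\{\delta:\ \bar x\cdot\delta-\lambda\max_{j\le m}(g_j\cdot\delta)_+<0\Big\}$$

increase with $m$ and $\lambda$ and cover the unit sphere. By compactness, for all large $m$ and $\lambda$ the expression in braces is at most $-2\kappa|\delta|$ for every $\delta$, with some $\kappa>0$.

Bound each convex $r_j$ below by its tangent at $\theta^*$. With probability tending to one, we obtain, for all $\delta$ simultaneously,

$$Q(\theta^*+\delta)-Q(\theta^*)\le-\kappa|\delta|+2\lambda\max_{j\le m}|r_j(\theta^*)|.$$

Thus maximizers exist and lie within $O_P(n^{-1/2})$ of $\theta^*$. □
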